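# A first-step recursion and a short proof of the Bhaskar–Song identifiability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample frequency spectrum (SFS) is a standard input for inferring past population sizes. Bhaskar and Song proved that, under the neutral Kingman coalescent with infinite-sites mutation and finite expected coalescence times, the exact expected SFS of $n$ sequences determines a size history with at most $K$ pieces, up to rescaling, once $n\ge 2K+(2K-1)\mathscr S$. Here the model class is closed under rescaling, and $\mathscr S<\infty$ bounds the number of crossings of two pieces on the coalescent time scale. Their proof inverts two explicit coalescent formulas to reach a Laplace transform, and then applies a generalized Descartes' rule of signs. We give a self-contained proof of the same bound that needs neither the formulas, nor any matrix inversion, nor a count of the roots of a transform. Conditioning on the first coalescence event gives a chain of $n-1$ integrations, and if two histories have the same spectrum, each integration removes a sign change from their difference. The same argument gives the Bhaskar–Song bound for the folded SFS, whose original proof used a recurrence found by computer algebra.

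## 1. Introduction

The genetic variation in a sample of DNA sequences carries information about the past size of the population. Many inference methods summarize this variation by the sample frequency spectrum (SFS), which for a sample of size $n$ lists the proportions of polymorphic sites with $1,\dots,n-1$ copies of the mutant allele. Such methods can succeed only if different candidate histories have different expected spectra.

Myers, Fefferman and Patterson [6] showed that this fails for unrestricted histories, however large the sample. Bhaskar and Song [1] showed that it holds, under the neutral coalescent and up to a change of scale, for histories with at most $K$ pieces taken from a family $\mathcal F$ that is closed under rescaling and has finite sign change complexity $\mathscr S(\mathcal F)$. A sample of size $n\ge 2K+(2K-1)\mathscr S(\mathcal F)$ suffices.

Their proof passes through the expected times $c_2,\dots,c_n$ to the first coalescence in samples of sizes $2,\dots,n$. To recover these from the SFS, it inverts a formula of Griffiths and Tavaré [3] and then a formula of Polanski, Bobrowski and Kimmel [7]. It next identifies the $c_m$ as values of a Laplace transform, and bounds the number of roots of such a transform by a generalization of Descartes' rule. For the folded SFS it also uses a recurrence that Polanski and Kimmel [8] obtained with Zeilberger's algorithm. Spence, Kamm and Song [13] extended the unfolded result to coalescents with multiple mergers. They also pass through the $c_m$, by means of a spectral decomposition. The same coordinates underlie later work on the geometry of the SFS [10, 11].

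In this paper we show that the passage to the $c_m$ can be omitted. Consider the branch that is ancestral to $k$ given sequences but not to one further sequence. For $k<n$, the unnormalized SFS determines its expected length by additions alone. Viewed as a function of the sampling time, this expected length is obtained from the one for $k-1$ by a single integration. If two histories have the same unnormalized SFS, each of these $n-1$ integrations must remove a sign change from their difference. Hence the histories cross at least $n-1$ times on the coalescent time scale. For the folded SFS we use the branch ancestral to $k$ sequences but not to $k$ others, and nothing else changes.

The ingredients have precedents. The branch length and subsampling identities that we use appear in Kamm, Terhorst and Song [4]. Spence, Kamm and Song [13] used branches ancestral to all but one sequence as coordinates for the SFS. The recursion for these branches is the coalescent form of the moment equations of Evans, Shvets and Slatkin [2, Section 5]. The loss of a sign change under integration is a classical form of Rolle's theorem [9, Part V], which also underlies Descartes' rule and variation-diminishing convolutions [12]. The time change is taken from [6], and the idea of counting crossings piece by piece is due to [1]. Our contribution is to count sign changes directly along the genealogical recursion, for both the unfolded and the folded spectrum. We prove every ingredient below from the defining properties of the coalescent.

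Section 2 sets up the model and states the results. Section 3 contains the proofs, and Section 4 is a short discussion.

## 2. Main results

### 2.1. Model and notation

Let $\Pi_n(\tau)$, $\tau\ge0$, be Kingman's coalescent [5] on $[n]=\{1,\dots,n\}$, where $n\ge2$. It starts from the partition into singletons, and each pair of blocks merges at rate 1. The process is *exchangeable*, meaning that its law is invariant under relabeling. It is also *consistent*, meaning that the restriction of $\Pi_{n+1}$ to $[n]$ has the law of $\Pi_n$.

A *population size function* is a right-continuous function $\eta:[0,\infty)\to(0,\infty)$ that has finitely many discontinuities and is bounded away from $0$ and $\infty$ on bounded intervals. Under $\eta$, the ancestral partition at time $t$ in the past is $\Pi_n(R_\eta(t))$, where
$$R_\eta(t)=\int_0^t\frac{dx}{\eta(x)}.$$
As in [1], we consider only those $\eta$ for which the expected pairwise coalescence time $\int_0^\infty e^{-R_\eta(t)}\,dt$ is finite, since otherwise the expected SFS is undefined. Then $R_\eta$ is a bijection of $[0,\infty)$, and we set
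$$\widetilde\eta=\eta\circ R_\eta^{-1}.$$
The substitution $\tau=R_\eta(t)$ has $dt=\widetilde\eta(\tau)\,d\tau$. In particular $R_\eta^{-1}(\tau)=\int_0^\tau\widetilde\eta$, so $\widetilde\eta$ determines $\eta$. With $e_m(\tau)=e^{-\binom m2\tau}$, the expected time to the first coalescence among $m\ge2$ lineages is
$$c_m(\eta)=\int_0^\infty e_m(R_\eta(t))\,dt=\int_0^\infty\widetilde\eta(\tau)\,e_m(\tau)\,d\tau<\infty. \tag{1}$$

For $1\le b\le n-1$, the expected total length of the branches with $b$ descendants in the sample is
$$\gamma_{n,b}(\eta)=\int_0^\infty \mathbb E\bigl[\text{number of blocks of size } b \text{ in }\Pi_n(R_\eta(t))\bigr]\,dt .$$
We call $\boldsymbol\gamma_n=(\gamma_{n,1},\dots,\gamma_{n,n-1})$ the *unnormalized SFS*. Under neutral infinite-sites mutation, the *expected SFS* $\boldsymbol\xi_n$ has entries $\xi_{n,b}=\gamma_{n,b}/\sum_k\gamma_{n,k}$.

For $\kappa>0$, the function $\eta^\kappa(t)=\kappa\,\eta(t/\kappa)$ is a *rescaling* of $\eta$. We write $\eta_1\sim\eta_2$ if one is a rescaling of the other. Since $R_{\eta^\kappa}(t)=R_\eta(t/\kappa)$, we have
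$$\boldsymbol\gamma_n(\eta^\kappa)=\kappa\,\boldsymbol\gamma_n(\eta). \tag{2}$$
Thus rescaling does not change the expected SFS.

### 2.2. Recursions for block probabilities

For $i,j\ge1$, define
$$p_{i,j}(\tau)=\mathbb P\bigl([i]\text{ is a block of }\Pi_{i+j}(\tau)\bigr),$$
and write $(f*g)(\tau)=\int_0^\tau f(s)g(\tau-s)\,ds$. The next lemma contains all that we need about the coalescent.

**Lemma 1.** *For $1\le b\le n-1$, $i,j\ge1$ and $k\ge2$,*
$$\gamma_{n,b}(\eta)=\binom nb\int_0^\infty\widetilde\eta(\tau)\,p_{b,n-b}(\tau)\,d\tau, \tag{3}$$
$$p_{i,j}=p_{i+1,j}+p_{i,j+1}, \tag{4}$$
$$p_{1,1}=e_2,\qquad p_{k,1}=\binom k2\,e_{k+1}*p_{k-1,1}, \tag{5}$$
$$p_{k,k}=\binom k2\,e_{2k}*p_{k-1,k-1}. \tag{6}$$

Identity (6) is used only for the folded SFS.

### 2.3. Piecewise models and sign changes

**Definition 1 (Sign changes).** Points $x_0<\dots<x_r$ *alternate* for a real function $g$ if the values $g(x_i)$ are nonzero and consecutive ones have opposite signs. The number of sign changes $\sigma(g)$ is the supremum of such $r$. It is $0$ if $g$ takes no nonzero value.

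This is the usual count of passages between positive and negative values. In [1] it is described through "sign change points". For the piecewise continuous functions considered here, the two descriptions agree whenever the zero set is locally a finite union of points and intervals. For wilder zero sets, Definition 1 is the reading that the proof in [1] requires, since that proof takes a function with $\sigma=0$ to be of one sign.

**Definition 2 (Piecewise models).** Let $\mathcal F$ be a family of positive continuous functions, each defined on an interval $[0,T)$ with $T\le\infty$. The class $\mathcal M_K(\mathcal F)$ consists of the population size functions $\eta$ for which there are $q\le K$, times $0=t_0<\dots<t_q=\infty$ and $f_0,\dots,f_{q-1}\in\mathcal F$ such that $\eta(t)=f_l(t-t_l)$ on $[t_l,t_{l+1})$.

**Definition 3 (Sign change complexity).** For $f\in\mathcal F$, let $\widetilde f=f\circ R_f^{-1}$, defined on the range of $R_f$. Then $\mathscr S(\mathcal F)$ is the supremum, over $f_1,f_2\in\mathcal F$ and $a_1,a_2\ge0$, of the number of sign changes of $\widetilde f_1(\tau-a_1)-\widetilde f_2(\tau-a_2)$ on the interval where both terms are defined.

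The following count is Lemma 2 of [1].

**Lemma 2.** *If $\mathscr S(\mathcal F)<\infty$ and $\eta_1,\eta_2\in\mathcal M_K(\mathcal F)$, then*
$$\sigma(\widetilde\eta_1-\widetilde\eta_2)<(2K-1)\bigl(1+\mathscr S(\mathcal F)\bigr).$$

### 2.4. Identifiability results

Our analytic tool is an integral form of Rolle's theorem.

**Lemma 3.** *Let $\lambda>0$. Let $f:[0,\infty)\to\mathbb R$ be right-continuous and not identically zero, with $e^{-\lambda s}f(s)$ integrable. Put*
$$g(x)=\int_0^\infty e^{-\lambda s}f(x+s)\,ds,\qquad x\ge0.$$
*Then $g$ is continuous and not identically zero. If $g(0)=0$, then $\sigma(f)\ge\sigma(g)+1$.*

Applying Lemma 3 along the recursion (5) gives a lower bound on the number of crossings. The statement is implicit in [1], and it is the step whose proof we replace.

**Theorem 4.** *Let $\eta_1\ne\eta_2$ be population size functions with the same $\boldsymbol\gamma_n$, or with the same $(c_2,\dots,c_n)$. Then $\sigma(\widetilde\eta_1-\widetilde\eta_2)\ge n-1$.*

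Comparing this with Lemma 2 gives the main theorem. Part (a) contains Theorems 5 and 6 of [1], the former as the case $K=1$. Part (b) is Theorem 11 of [1].

**Theorem 5 (Bhaskar and Song).** *Suppose that $\mathscr S(\mathcal F)<\infty$ and $n\ge 2K+(2K-1)\mathscr S(\mathcal F)$.*

*(a) The maps $\eta\mapsto\boldsymbol\gamma_n(\eta)$ and $\eta\mapsto(c_2(\eta),\dots,c_n(\eta))$ are injective on $\mathcal M_K(\mathcal F)$.*

*(b) If $\mathcal M_K(\mathcal F)$ is closed under rescaling, then $\eta_1,\eta_2\in\mathcal M_K(\mathcal F)$ have the same expected SFS $\boldsymbol\xi_n$ if and only if $\eta_1\sim\eta_2$.*

The closure condition in (b) holds whenever $\mathcal F$ is closed under rescaling. It is used tacitly in [1], whose Lemma 10 places $\eta^\kappa$ in $\mathcal M_K(\mathcal F)$, and it cannot be dropped. For example, let $\mathcal F=\{1,\sqrt{4+2t}\}$. The time-changed functions are $1$ and $2+\tau$, so $\mathscr S(\mathcal F)=0$ and the bound allows $K=1$, $n=2$. These two inequivalent histories both have $\xi_{2,1}=1$.

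Let $\mathcal F_g$ be the generalized-exponential family. It consists of the solutions of $f'=\beta f^\alpha$ with $f(0)>0$, $\beta\in\mathbb R$ and $\alpha\ge0$, each taken for as long as it stays positive and finite. It contains the exponential family $\mathcal F_e$ (where $\alpha=1$) and the constant family $\mathcal F_c$ (where $\beta=0$). Corollaries 7–9 of [1] follow from one computation.

**Corollary 6.** *The conclusions of Theorem 5(a) and (b) hold for $\mathcal M_K(\mathcal F_c)$ if $n\ge2K$, for $\mathcal M_K(\mathcal F_e)$ if $n\ge4K-1$, and for $\mathcal M_K(\mathcal F_g)$ if $n\ge6K-2$.*

### 2.5. The folded frequency spectrum

When the ancestral allele is unknown, one observes the *folded SFS*, with entries
$$\chi_{n,b}=\frac{\xi_{n,b}+\xi_{n,n-b}}{1+\delta_{b,n-b}},\qquad 1\le b\le\lfloor n/2\rfloor .$$
Using (6) in place of (5) gives Theorem 12 of [1].

**Theorem 7 (Bhaskar and Song).** *Suppose that $\mathscr S(\mathcal F)<\infty$, that $\mathcal M_K(\mathcal F)$ is closed under rescaling, and that $n\ge2(2K-1)(1+\mathscr S(\mathcal F))$. Then $\eta_1,\eta_2\in\mathcal M_K(\mathcal F)$ have the same expected folded SFS if and only if $\eta_1\sim\eta_2$.*

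## 3. Proofs

**Proof of Lemma 1.** By exchangeability, the expected number of blocks of size $b$ in $\Pi_n(\tau)$ is $\binom nb p_{b,n-b}(\tau)$. The substitution $\tau=R_\eta(t)$ gives (3).

The set $[i]$ is a block of the restriction of $\Pi_{i+j+1}(\tau)$ to $[i+j]$ exactly when either $[i]\cup\{i+j+1\}$ or $[i]$ is a block of $\Pi_{i+j+1}(\tau)$. Consistency and exchangeability give (4).

Two lineages merge at rate 1, so $p_{1,1}=e_2$. Now let $i\ge2$, so that $[i]$ is not a block before the first merger. A given pair is the first to merge, at time $s$, with density $e_{i+j}(s)$. If exactly one member of the pair lies in $[i]$, then $[i]$ never becomes a block. Otherwise the process restarts with one lineage fewer, either inside or outside $[i]$. Hence
$$p_{i,j}=e_{i+j}*\Bigl[\tbinom i2\,p_{i-1,j}+\tbinom j2\,p_{i,j-1}\Bigr],$$
where the second term is absent if $j=1$. The case $j=1$ is (5). For $i=j=k$, the bracket equals $\binom k2p_{k-1,k-1}$ by (4), which gives (6). ∎

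**Proof of Lemma 2.** If $\eta(t)=f(t-t_l)$ on $[t_l,t_{l+1})$, then $R_\eta(t)=R_\eta(t_l)+R_f(t-t_l)$ there. So $\widetilde\eta(\tau)=\widetilde f(\tau-R_\eta(t_l))$ on the image of that interval. The images of the change points of $\eta_1$ and $\eta_2$ therefore cut $[0,\infty)$ into at most $2K-1$ half-open intervals, on each of which $\widetilde\eta_1-\widetilde\eta_2$ has the form in Definition 3. An alternating sequence has at most $1+\mathscr S(\mathcal F)$ points in each interval, and so at most $(2K-1)(1+\mathscr S(\mathcal F))$ points in all. ∎

**Proof of Lemma 3.** The function
$$G(x)=e^{-\lambda x}g(x)=\int_x^\infty e^{-\lambda y}f(y)\,dy$$
is continuous, and its right derivative $-e^{-\lambda x}f(x)$ is not identically zero. This proves the first claim.

Suppose that $g(0)=0$, and let $x_0<\dots<x_r$ alternate for $g$, and hence for $G$. Then $x_0>0$. The integrals of $e^{-\lambda y}f(y)$ over the $r+2$ intervals $(0,x_0),(x_0,x_1),\dots,(x_r,\infty)$ are
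$$-G(x_0),\quad G(x_0)-G(x_1),\quad\dots,\quad G(x_{r-1})-G(x_r),\quad G(x_r).$$
These numbers are nonzero and alternate in sign. Each interval contains a point where $f$ has the sign of the corresponding integral, so $\sigma(f)\ge r+1$. ∎

**Proof of Theorem 4.** The function $\Delta=\widetilde\eta_1-\widetilde\eta_2$ is right-continuous and not identically zero. For $x\ge0$ and $i,j\ge1$, set
$$u_{i,j}(x)=\int_0^\infty\Delta(x+\tau)\,p_{i,j}(\tau)\,d\tau .$$
These integrals converge absolutely by (1), because (4) gives $0\le p_{i,j}\le p_{1,1}=e_2$.

Put $v_0=\Delta$ and $v_k=u_{k,1}$ for $k\ge1$. By (5) and Fubini's theorem,
$$v_k(x)=\rho_k\int_0^\infty e_{k+1}(s)\,v_{k-1}(x+s)\,ds,\qquad k\ge1, \tag{7}$$
where the integral converges absolutely, $\rho_1=1$, and $\rho_k=\binom k2$ for $k\ge2$.

Suppose that $\boldsymbol\gamma_n(\eta_1)=\boldsymbol\gamma_n(\eta_2)$. By (3), $u_{i,j}(0)=0$ whenever $i+j=n$. By (4), the same holds whenever $i+j\le n$. In particular,
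$$v_1(0)=\dots=v_{n-1}(0)=0. \tag{8}$$
By (7) and (8), Lemma 3 applies successively to $f=v_0,v_1,\dots,v_{n-2}$. It gives
$$\sigma(\Delta)\ge\sigma(v_1)+1\ge\dots\ge\sigma(v_{n-1})+n-1\ge n-1 .$$

Suppose instead that $\eta_1$ and $\eta_2$ have the same $c_2,\dots,c_n$. For $l\neq m$, the convolution $e_l*e_m$ is a multiple of $e_l-e_m$. So by (5), $p_{k,1}$ is a linear combination of $e_2,\dots,e_{k+1}$. Then (8) follows from (1), and we conclude as before. ∎

**Proof of Theorem 5.** The bound on $n$ says that $n-1\ge(2K-1)(1+\mathscr S(\mathcal F))$. Part (a) therefore follows from Theorem 4 and Lemma 2.

For (b), suppose that $\boldsymbol\xi_n(\eta_1)=\boldsymbol\xi_n(\eta_2)$. Then for some $\kappa>0$ we have $\boldsymbol\gamma_n(\eta_1)=\kappa\boldsymbol\gamma_n(\eta_2)=\boldsymbol\gamma_n(\eta_2^\kappa)$, by (2). Since $\eta_2^\kappa\in\mathcal M_K(\mathcal F)$, part (a) gives $\eta_1=\eta_2^\kappa$. The converse follows from (2). ∎

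**Proof of Corollary 6.** Rescaling by $\kappa$ keeps $\alpha$ and replaces $\beta$ by $\beta\kappa^{-\alpha}$, so all three families are closed under rescaling.

For $i=1,2$, let $f_i\in\mathcal F_g$ have parameters $\alpha_i,\beta_i$, and put $w_i(\tau)=\widetilde f_i(\tau-a_i)$. By the chain rule, $w_i'=\beta_iw_i^{\alpha_i+1}$. The function
$$h(\tau)=\int_{w_2(\tau)}^{w_1(\tau)}z^{-\alpha_1-1}\,dz$$
has the same sign as $w_1-w_2$, and
$$h'=\beta_1-\beta_2\,w_2^{\alpha_2-\alpha_1}.$$
Since $w_2$ is monotone, so is $h'$. Thus $h$ is convex or concave, and $\sigma(h)\le2$. Within $\mathcal F_e$ the function $h$ is affine, and within $\mathcal F_c$ it is constant. Hence $\mathscr S(\mathcal F_g)\le2$, $\mathscr S(\mathcal F_e)\le1$ and $\mathscr S(\mathcal F_c)=0$. Now apply Theorem 5. ∎

**Proof of Theorem 7.** Equivalent models have the same folded SFS by (2). Conversely, suppose that $\eta_1$ and $\eta_2$ have the same folded SFS. After rescaling $\eta_2$, we may assume that they have the same $\sum_b\gamma_{n,b}$. They then have the same $\gamma_{n,b}+\gamma_{n,n-b}$ for every $b$.

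Assume that $\eta_1\ne\eta_2$, and define $\Delta$ and $u_{i,j}$ as in the proof of Theorem 4. By (3), $u_{i,j}(0)+u_{j,i}(0)=0$ whenever $i+j=n$. These symmetrized sums also obey the rule (4), so they vanish whenever $i+j\le n$. In particular, $u_{k,k}(0)=0$ for $1\le k\le\lfloor n/2\rfloor$.

Now put $v_0=\Delta$ and $v_k=u_{k,k}$. By (6) and $p_{1,1}=e_2$, equation (7) holds with $e_{2k}$ in place of $e_{k+1}$. Applying Lemma 3 a total of $\lfloor n/2\rfloor$ times gives
$$\sigma(\Delta)\ge\lfloor n/2\rfloor\ge(2K-1)\bigl(1+\mathscr S(\mathcal F)\bigr),$$
which contradicts Lemma 2. ∎

## 4. Discussion

Both the proof in [1] and the present one rest on Rolle's theorem. In [1] it is applied in the Laplace variable, so the SFS must first be converted into values of a Laplace transform, and that conversion is where the explicit coalescent formulas enter. Here it is applied in the time variable, to functions that the genealogy already supplies. Indeed, $u_{i,j}(x)$ is the difference, between the two histories, in the expected length of one specified branch for a sample drawn at coalescent time $x$. The argument for the SFS uses only the positivity of the constants and rates in (7), so the recursion never has to be solved.

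The proof also explains the factor of two lost by folding. The subsample configurations $(i,j)$ with $i+j\le n$ form a triangle. The unfolded SFS determines its edge $(k,1)$, which has $n-1$ entries. The folded SFS determines its axis of symmetry $(k,k)$, which has $\lfloor n/2\rfloor$ entries. Along either line, each entry forces one crossing.

The argument has two limitations. First, it relies on mergers being binary. With multiple mergers, $p_{k,1}$ depends on several earlier terms, so our proof does not recover the extension in [13]. Second, like the theorem of Bhaskar and Song, it concerns the exact expected SFS. It gives no guarantee for estimation from finitely many sites, for which Terhorst and Song [14] have proved lower bounds on the error.
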